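# PRIMAL-DUAL BOUNDS WITHOUT THE INEQUALITIES: A UNIVERSAL QUASI-POLYNOMIAL ROUNDING ALGORITHM FOR COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

The primal-dual method of Bertsimas and Teo approximates a 0–1 covering problem within a factor $\lambda$, provided one can construct a valid inequality of strength at most $\lambda$ for each residual instance, that is, each instance obtained by fixing variables to one. They asked whether a general routine can generate the inequalities of least strength. We show that the inequalities only need to exist. Suppose a relaxation implies such an inequality for every residual instance. We give a single deterministic algorithm that, from a feasibility oracle and a point $x$ of the relaxation, finds a solution of cost at most $(1+\epsilon)\lambda\,cx$ in time $(n/\epsilon)^{O(\log n)}$, where $n$ is the number of variables. The algorithm is told neither the inequalities nor $\lambda$. When $\lambda=1$, a randomized version needs the feasibility oracle alone. For packing problems, the algorithm attains the local pooling factor, up to any fixed $\epsilon$, in time $n^{O(\log\log n)}$. In contrast, constructing a strong inequality is NP-hard, even when every residual instance is promised to have one of strength at most 2.

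---

The design of a primal-dual approximation algorithm has a **generic part** and a **problem-specific part**. The generic part raises dual variables, buys the elements that become tight, and deletes redundant elements in reverse order. The problem-specific part decides which dual variables to raise, and at what rates.

Building on Goemans and Williamson (1995) and Williamson et al. (1995), Bertsimas and Teo (1998) made this division precise. They defined the *strength* of a valid inequality $\alpha y\geqslant\beta$ as the largest value of $\alpha y/\beta$ over minimal solutions $y$. If the designer supplies an inequality of strength at most $\lambda$ at every stage, then the generic part returns a $\lambda$-approximation. Their first open problem asks whether the designer can be replaced by a routine that produces inequalities of least strength. Such a routine would attain the best bound that the method allows, on every covering problem at once.

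Later work has broadened the method, but it still takes the inequalities from the designer. Bar-Yehuda and Rawitz (2005) showed that the method is equivalent to the local ratio technique, where one must supply weight functions. The fractional local ratio technique of Bar-Yehuda et al. (2006) chooses these functions with the help of an LP solution. Koufogiannakis and Young (2013) and Peis et al. (2017) give general rules whose bounds depend on parameters of the constraints, and Borodin et al. (2011) prove limits on a model of such algorithms. Finding the right inequalities can be the main difficulty. For example, Nutov and Koren (2026) improve the ratio for covering small cuts from 5 to 4.542 through a structural choice of nonuniform rates.

The mere existence of strong inequalities is enough to bound an integrality gap. We ask whether it is also enough to give an algorithm. We know of no earlier subexponential algorithm under this assumption. Our results are the following.

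1. Suppose that, for every residual instance, a relaxation implies an inequality of strength at most $\lambda$. One algorithm, which uses only feasibility tests, rounds any point $x$ of the relaxation to a distribution over solutions with marginals at most $(1+\epsilon)\lambda x$. It runs in time $(n/\epsilon)^{O(\log n)}$ (Theorems 1 and 2). Thus it matches, up to $1+\epsilon$, the best bound obtainable from the relaxation by a strength argument that covers all residual instances.

2. For two tasks no relaxation is needed, and the inequalities may be arbitrary valid ones. If every residual instance has an inequality of strength 1, a randomized algorithm finds a $(1+\epsilon)$-optimal solution from feasibility tests in quasi-polynomial time (Theorem 3). If every residual instance has one of strength at most $\lambda$, a maximum fractional packing of solutions can be approximated within $(1+\epsilon)\lambda$ in the same time (Theorem 4).

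3. For any independence system and any rate vector satisfying the local pooling condition, we compute a schedule that serves a $1-\epsilon$ fraction of each rate. For fixed $\epsilon$ the time is $n^{O(\log\log n)}$ (Theorem 5).

4. The routine that Bertsimas and Teo asked for cannot run in polynomial time unless P = NP. It is NP-hard to find a valid inequality of strength at most $n^{\kappa}$, for some constant $\kappa>0$, even for explicit set covering instances in which every residual instance has one of strength at most 2 (Theorem 6).

So the least strength can be attained in quasi-polynomial time, although the inequalities that define it cannot be found in such time, unless all of NP can be decided in it. Our algorithm is not polynomial, and it does not speed up problems whose inequalities are already known.

The closest ideas come from wireless scheduling. Dimakis and Walrand (2006), Joo et al. (2009) and Li et al. (2011) show that longest-queue-first scheduling is stable under *local pooling*. This condition is the packing counterpart of bounded strength, and the obstructions of Section 1 correspond to the strictly dominating vectors of Li et al. Those results use fluid limits and do not bound the time needed to approach the desired rates. Carr and Vempala (2002) decompose a scaled LP solution into integral solutions, but they start from an approximation algorithm, which is what we lack. The new ingredient here is the recursion of Section 2. An amplification of similar shape appears, for a different purpose, in the cup game of Kuszmaul and Westover (2021).

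Section 1 relates strength to obstructions. Section 2 gives the algorithm, and Section 3 applies it. Section 4 proves the hardness result.

## 1. STRENGTH AND OBSTRUCTIONS

Let $E$ be a set of $n\geqslant2$ elements. A **covering problem** is a family $\mathcal F$ of subsets of $E$, called solutions, that contains $E$ and is closed under taking supersets. Given costs $c\geqslant0$, we want a solution $M$ that minimizes $c(M)=\sum_{e\in M}c_e$. Every program $\min\{cy: Ay\geqslant b,\ y\in\{0,1\}^E\}$ with $A\geqslant0$ that has a feasible point is of this form. We identify sets with their incidence vectors and write $P_I$ for the convex hull of $\mathcal F$.

Our algorithms access $\mathcal F$ only through tests of the form "is $M\in\mathcal F$?", each counted as one step. Numerical inputs are rational, and running times omit a factor polynomial in their encoding length. Throughout, $0<\epsilon\leqslant1/8$.

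For $L\subseteq E$, the **residual instance** on $L$ is obtained by fixing all elements outside $L$ to one. Its solutions are the sets $N\subseteq L$ with $N\cup(E\setminus L)\in\mathcal F$. Let $\mathcal M(L)$ be the family of its minimal solutions. We call $L$ *open* if the empty set is not a solution.

An *inequality on* $L$ has the form $\alpha y\geqslant\beta$, where $\beta>0$, $\alpha\geqslant0$, and $\alpha$ vanishes outside $L$. Its **strength** is

$$\max\{\alpha(N)/\beta: N\in\mathcal M(L)\}.$$

**Definition 1.** Let $\lambda\geqslant1$. A set $P\subseteq\mathbb R_+^E$ has *hereditary strength at most* $\lambda$ if for every open $L$ there is an inequality on $L$, of strength at most $\lambda$, that is satisfied by all points of $P$.

For $P=P_I$, the definition allows every valid inequality of the residual instance. For $P=\{y\in[0,1]^E:Ay\geqslant b\}$, it allows every nonnegative combination of the rows of the residual LP. Bertsimas and Teo establish a bound of this kind when they bound the strength over a reducible class of formulations. If $P$ contains $\mathcal F$ and the inequalities are available, their Theorem 1 gives a solution of cost at most $\lambda\min_{y\in P}cy$.

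**Remark 1.** For these two choices of $P$, negative coefficients would not help. Suppose the negative entries of $\alpha$ sum to $-\sigma$. Replace them by zero, and replace $\beta$ by $\beta+\sigma$. The new inequality is valid, since the corresponding coordinates of any point of $P$ can be raised to one. If the old strength was at most $\lambda\geqslant1$, the new one is at most $(\lambda\beta+\sigma)/(\beta+\sigma)\leqslant\lambda$.

For a probability distribution $\mu$ on sets, let $\mu_e$ be the probability that the set contains $e$. A **mixture** is a distribution on $\mathcal F$. We write $\mu\leqslant z$ if $\mu_e\leqslant z_e$ for all $e$.

**Definition 2.** An *obstruction* for $z\in\mathbb R_+^E$ is a nonempty set $L$ together with a distribution $\pi$ on $\mathcal M(L)$ such that $\pi_e>z_e$ for all $e\in L$.

The set $L$ of an obstruction is open and contains no element with $z_e\geqslant1$. An obstruction for $z$ is also one for every $z'$ with $0\leqslant z'\leqslant z$.

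**Lemma 1.** *If $(L,\pi)$ is an obstruction for $\lambda x$, then every inequality on $L$ that $x$ satisfies has strength greater than $\lambda$. In particular, if $P$ has hereditary strength at most $\lambda$ and $x\in P$, then $\lambda x$ has no obstruction.*

**Proof.** Suppose $\alpha x\geqslant\beta$. Then $\alpha\neq0$, so $\sum_e\alpha_e\pi_e>\lambda\alpha x\geqslant\lambda\beta$. The left side is the mean of $\alpha(N)$ under $\pi$. Hence $\alpha(N)>\lambda\beta$ for some $N\in\mathcal M(L)$. □

This lemma is the only place where the algorithmic results use the inequalities.

## 2. A UNIVERSAL ROUNDING ALGORITHM

Our main theorem makes no assumption on the covering problem.

**Theorem 1.** *Given $z\in\mathbb R_+^E$ and $\epsilon$, deterministic algorithms do the following.*

(*a*) *In time $(\epsilon^{-1}\log n)^{O(\log n)}$, return either an obstruction for $z$, or a mixture with $\mu_e\leqslant z_e+\epsilon(1-z_e)$ for all $e$ with $z_e<1$.*

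(*b*) *In time $(n/\epsilon)^{O(\log n)}$, return either an obstruction for $z$, or a mixture with $\mu\leqslant(1+\epsilon)z$.*

*In both cases the output is supported on at most $n+1$ sets.*

### 2.1. The Algorithm

We begin with the idea. Take any mixture and make each of its sets minimal. Unless we have found an obstruction, some element now meets its target $z_e$. We have no control over which one. To help a second element, we can fix the first to one, minimize again, and mix in a small amount of the result. This harms the first element, so it must be repaired. Adding elements one at a time in this way gives a recursion of depth $n$.

We therefore use the whole procedure as its own basic step. Suppose we can bring $k$ elements to their targets, and no element is pushed much above its target in the process. We run this procedure, fix the $k$ elements it found, run it again on the others, and mix in a little of the second result. If the two groups keep changing, then the elements far above their targets make steady progress. If that progress stops, then at least $3k/2$ elements are nearly on target. The recursion has depth $O(\log n)$.

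Let $U_0=\{e:z_e<1\}$. For $e\in U_0$, define the **excess** of $e$ in $\mu$ by

$$p_e(\mu)=\frac{\mu_e-z_e}{1-z_e}.$$

The excess is affine in $\mu$ and is at most 1. Let $h$ be the least integer with $(3/2)^h>n$, and put

$$q=\lceil h/\epsilon\rceil,\qquad\gamma=1/q,\qquad\theta_i=i\gamma,\qquad k_i=(3/2)^i\qquad(0\leqslant i\leqslant h).$$

Note that $\theta_i\leqslant\epsilon\leqslant1/8$. An element is $i$-*low* in $\mu$ if $p_e(\mu)\leqslant\theta_i$, and $i$-*high* otherwise.

**Algorithm $\mathcal R_0(U,\mu)$**

- Input: $U\subseteq U_0$ and a mixture $\mu$.
- Output: a mixture, unless an obstruction is found.

*Step 1.* **Reverse deletion:** For each set $M$ in the support of $\mu$, start from $M\cup(E\setminus U)$ and delete elements of $U$, one at a time, as long as the set remains a solution. Let $\mu'$ be the resulting mixture.

*Step 2.* **Test:** If $U\neq\emptyset$ and $\mu'_e>z_e$ for all $e\in U$, stop the entire computation. The intersections of the sets of $\mu'$ with $U$ form an obstruction. Otherwise return $\mu'$.

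**Algorithm $\mathcal R_{i+1}(U,\mu)$**, for $0\leqslant i<h$

Perform $4q^2$ rounds of the following steps, and then return $\mu$.

*Step 1.* **Repair:** $\mu\leftarrow\mathcal R_i(U,\mu)$.

*Step 2.* **Release:** Let $C$ be the set of elements of $U$ that are $i$-low in $\mu$.

*Step 3.* **Improve the rest:** $\nu\leftarrow\mathcal R_i(U\setminus C,\mu)$.

*Step 4.* **Mix:** $\mu\leftarrow(1-\gamma)\mu+\gamma\nu$. By Carathéodory's theorem, replace $\mu$ by a mixture with the same marginals whose support is an affinely independent subfamily of the old support.

### 2.2. Analysis

Let $\psi_i(p)=p$ if $p>\theta_i$, and $\psi_i(p)=0$ otherwise. We measure progress by the total excess of the $i$-high elements,

$$\Psi_i(U,\mu)=\sum_{e\in U}\psi_i(p_e(\mu)).$$

This quantity lies between 0 and $n$.

**Lemma 2.** *Suppose $\mathcal R_i(U,\mu)$ returns $\mu'$. Then*

$$p_e(\mu')\leqslant\max\{p_e(\mu),\theta_i\}\qquad\text{for all }e\in U,\tag{1}$$

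*and at least one of the following holds:*

(A) *every element of $U$ is $i$-low in $\mu'$;*

(B) *at least $k_i$ elements of $U$ are $i$-low in $\mu'$;*

(C) $\Psi_i(U,\mu)-\Psi_i(U,\mu')\geqslant k_i$.

**Proof.** We use induction on $i$. Algorithm $\mathcal R_0$ adds no element of $U$ to any set, which gives (1). If it returns a mixture, then either $U$ is empty or some element of $U$ is 0-low. So (A) or (B) holds.

Assume the lemma for $i$, and consider $\mathcal R_{i+1}(U,\mu)$. Write $k=k_i$, $\theta=\theta_i$ and $\theta^+=\theta+\gamma=\theta_{i+1}$.

The current mixture changes only in Steps 1 and 4. We claim that each change satisfies

$$p_e(\text{new})\leqslant\max\{p_e(\text{old}),\theta^+\}\qquad\text{for all }e\in U.\tag{2}$$

For Step 1 this is the induction hypothesis. In Step 4, an element of $C$ gets excess at most $(1-\gamma)\theta+\gamma\leqslant\theta^+$. An element of $U\setminus C$ has $p_e(\mu)>\theta$, so $p_e(\nu)\leqslant p_e(\mu)$ by the induction hypothesis, and its excess does not increase. This proves (2), and hence (1) for $i+1$.

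Let $H$ be the set of elements of $U$ that are $(i+1)$-high in the current mixture. By (2), the set $H$ only shrinks, the excess of an element of $H$ never increases, and no term of $\Psi_{i+1}$ ever increases.

Suppose that (A) and (B) fail for the mixture returned by $\mathcal R_{i+1}$. Then some element $e^*$ belongs to $H$ throughout, and at all times

$$|U\setminus H|<3k/2.\tag{3}$$

We show that in every round, either

$$p_{e^*}\text{ falls by more than }\gamma^2,\quad\text{or}\quad\Psi_{i+1}\text{ falls by at least }\gamma^2k/2.\tag{4}$$

The call in Step 1 cannot satisfy (A), because $e^*$ remains $i$-high. Two cases are left.

*Case 1. The call in Step 1 satisfies* (C). Take $H$ as it is before the call. Each element of $U\setminus H$ contributes at most $\theta^+\leqslant1/8$ to the fall in $\Psi_i$. By (3), the elements of $H$ contribute at least $k/2$. For such an element, $\psi_{i+1}$ equals $\psi_i$ before the call and is at most $\psi_i$ after it. So $\Psi_{i+1}$ falls by at least $k/2$.

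*Case 2. The call in Step 1 satisfies* (B). Take $\mu$ and $H$ as they are after Step 1. The set $C$ is disjoint from $H$ and has at least $k$ elements. By (3),

$$|(U\setminus C)\setminus H|<k/2.\tag{5}$$

For $e\in H$ let $d_e=p_e(\mu)-p_e(\nu)\geqslant0$. If $e$ is $i$-low in $\nu$, then $d_e>\theta^+-\theta=\gamma$. Step 4 lowers $p_e$ by $\gamma d_e$. It therefore lowers $\psi_{i+1}(p_e)$ by at least

$$\min\{p_e(\mu),\gamma d_e\}.\tag{6}$$

Now consider the call in Step 3.

- If it satisfies (A), then $d_{e^*}>\gamma$, and $p_{e^*}$ falls by more than $\gamma^2$.

- If it satisfies (B), then by (5) more than $k/2$ elements of $H$ are $i$-low in $\nu$. For each of them, (6) is at least $\gamma^2$.

- If it satisfies (C), put $\Delta_e=\psi_i(p_e(\mu))-\psi_i(p_e(\nu))$ for $e\in U\setminus C$. These numbers sum to at least $k$, and $0\leqslant\Delta_e\leqslant p_e(\mu)\leqslant1$. By (5), $\sum_{e\in H}\Delta_e\geqslant k/2$. For $e\in H$ we have $d_e=\Delta_e$ if $e$ is $i$-high in $\nu$, and $d_e>\gamma\geqslant\gamma\Delta_e$ otherwise. So (6) is at least $\gamma^2\Delta_e$.

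This proves (4). The excess of $e^*$ stays in $(0,1]$ and never increases, so the first alternative in (4) occurs in fewer than $q^2$ rounds. The second occurs in at least $3q^2$ rounds. Hence $\Psi_{i+1}$ falls by at least $3k/2=k_{i+1}$ in total, which is (C). □

**Proof of Theorem 1.** For (a), run $\mathcal R_h(U_0,\mu)$, where $\mu$ puts all its weight on the solution $E$. Suppose a mixture is returned. Since $k_h>n$, alternatives (B) and (C) of Lemma 2 are impossible. So every element of $U_0$ has excess at most $\theta_h\leqslant\epsilon$.

There are at most $T=(8q^2)^h=(\epsilon^{-1}\log n)^{O(\log n)}$ calls to $\mathcal R_0$, and at most $T$ mixing steps. Each call to $\mathcal R_0$ receives at most $n+1$ sets and makes $O(n^2)$ feasibility tests.

It remains to bound the size of the numbers. Maintain one common denominator for all weights computed so far. Algorithm $\mathcal R_0$ leaves it unchanged, and mixing multiplies it by $q$. After the reduction of the support, the weights solve a nonsingular 0–1 system of order at most $n+1$, whose right side consists of marginals and the number 1. This multiplies the denominator by at most $(n+1)!$. All weights therefore have $O(T(n\log n+\log q))$ bits, and the running time is as claimed.

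For (b), let $\eta=\epsilon/4$ and apply (a) with accuracy $\eta^2/n$. If a mixture is returned, then $\mu_e\leqslant z_e+\eta^2/n$ for all $e$. Let $X=\{e:z_e<\eta/n\}$. A set drawn from $\mu$ meets $X$ with probability at most $\eta+\eta^2\leqslant2\eta$. Condition on its missing $X$. The elements of $X$ then have marginal zero, and every other element has marginal at most

$$\frac{(1+\eta)z_e}{1-2\eta}\leqslant(1+4\eta)z_e=(1+\epsilon)z_e.\qquad\square$$

## 3. APPLICATIONS

### 3.1. Matching the Best Bound for a Relaxation

**Theorem 2.** *Let $P$ have hereditary strength at most $\lambda$. Given a point $x\in P$, but neither $P$ nor $\lambda$, a deterministic algorithm finds in time $(n/\epsilon)^{O(\log n)}$ a mixture $\mu\leqslant(1+\epsilon)\lambda x$ supported on at most $n+1$ solutions. For every $c\geqslant0$, one of these solutions has cost at most $(1+\epsilon)\lambda\,cx$.*

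**Proof.** Let $\eta=\epsilon/3$. Apply Theorem 1(b), with accuracy $\eta$, to $z=tx$ for $t=1,\,1+\eta,\,(1+\eta)^2,\ldots$, and stop at the first mixture. By Lemma 1 there is no obstruction for $t\geqslant\lambda$. So we stop with $t\leqslant(1+\eta)\lambda$, and $\mu\leqslant(1+\eta)^2\lambda x\leqslant(1+\epsilon)\lambda x$. The cheapest set in the support costs no more than the mean.

To bound the number of trials, suppose that $tx_e\geqslant1$ whenever $x_e>0$. An obstruction for $tx$ could then involve only elements with $x_e=0$. It would also be an obstruction for $\lambda x$, which is impossible. So the number of trials is polynomial in $1/\epsilon$ and the length of $x$. □

If $P$ is a relaxation of $\mathcal F$ over which we can optimize, we take $x$ to be an optimal point and obtain a $(1+\epsilon)\lambda$-approximation. A proof that strong inequalities exist is thus a proof that this one algorithm has the corresponding ratio. The proof may be nonconstructive.

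**Remark 2.** The algorithm also certifies the limit of the method. If it stops at $t>1$, it has a mixture $\mu\leqslant(1+\eta)tx$ and an obstruction from the preceding trial. By Lemma 1, the obstruction exhibits a residual instance on which every inequality implied by $P$ has strength greater than $t/(1+\eta)$.

**Remark 3.** The point $x$ cannot be dispensed with in general. Let the solutions be the sets of size at least $n/2$ and the supersets of a hidden random set $W$ of size $\sqrt n$. Consider a residual instance that needs either $k$ more elements or the $w$ remaining elements of $W$. Give those $w$ elements the coefficient $\max\{1,k/w\}$ and the others the coefficient 1. With right side $k$, this is a valid inequality of strength at most 2. Yet a test on fewer than $n/2$ elements succeeds with probability at most $2^{-\sqrt n}$.

### 3.2. Problems of Strength One

Bertsimas and Teo exhibit inequalities of strength 1 for spanning trees, shortest paths, constrained contra-polymatroids and row-inclusion matrices. Each case has its own inequalities and its own algorithm. We show that feasibility tests suffice for all problems of this kind.

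The reason is that, for strength 1, Theorem 1 gives an approximate membership test for $P_I+\mathbb R_+^E$. The passage from membership to optimization is classical (Grötschel et al. 1988, Lee et al. 2018). We give a short version because our test has only inverse polynomial accuracy.

**Theorem 3.** *Suppose $P_I$ has hereditary strength 1. Given $c\geqslant0$, a randomized algorithm runs in time $(n/\epsilon)^{O(\log n)}$ and returns a solution that, with probability at least $2/3$, costs at most $1+\epsilon$ times the optimum. For polynomially bounded integer costs, it finds an optimal solution with this probability in time $n^{O(\log n)}$.*

**Proof.** Let $IZ$ be the optimal value, and let $B\geqslant0$ be least such that $\{e:c_e\leqslant B\}\in\mathcal F$. Then $B\leqslant IZ\leqslant nB$, and we may assume $B>0$. Truncating the costs at $2nB$ changes neither the optimum nor the set of $(1+\epsilon)$-optimal solutions. Do so, and scale so that $c(E)=1$. Now $IZ\geqslant1/(2n^2)$, so an additive error of $\eta=\epsilon/(2n^2)$ suffices.

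Let $D=P_I+\mathbb R_+^E$. For $y\in\mathbb R^E$ define

$$g(y)=\min\{t\geqslant0:y+t\mathbf 1\in D\},\qquad f(y)=cy+g(y).$$

The function $f$ is convex and 2-Lipschitz in the maximum norm. Since $f(y)=c(y+g(y)\mathbf 1)$, we have $f\geqslant IZ$. Equality holds at an optimal solution $y^*$.

We can evaluate $f$ approximately at any $y\in[-1,2]^E$. Apply Theorem 1(a), with accuracy $\delta$, to $z=y+t\mathbf 1$ for $t=0,\delta,2\delta,\ldots$, skipping vectors with a negative coordinate. Stop at the first mixture $\mu$. Points of $D$ have no obstruction, by Lemma 1, so $t\leqslant g(y)+\delta\leqslant2+\delta$. Also $\mu\leqslant y+(t+\delta)\mathbf 1$, so $g(y)\leqslant t+\delta$. Thus $cy+t$ is within $\delta$ of $f(y)$, and the support of $\mu$ contains a solution of cost at most $f(y)+2\delta$.

Let $s$ be the largest power of two that is at most $\eta/48$. Let $\delta$ be the largest power of two that is at most $\eta s/(36n)$, and let $m=\lceil36n/\eta\rceil$. For $u$ uniform in $[-s,s]^E$, put $\bar f(y)=\mathbb E f(y+u)$. This function is convex and differentiable, it is within $2s$ of $f$, and

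$$\frac{\partial\bar f}{\partial y_e}(y)=\mathbb E\,\frac{f(y+u^{e,+})-f(y+u^{e,-})}{2s}.$$

Here $u^{e,\pm}$ is $u$ with its $e$th coordinate replaced by $\pm s$. Draw $u$, rounded to a grid of mesh $\delta$, and compute these quotients with the approximate evaluations. This gives a vector $G$ with $|G_e|\leqslant3$ and $|\mathbb E G_e-\partial\bar f/\partial y_e|\leqslant3\delta/s$.

Starting from $y^1=0$, take $m^2$ steps, in which $y^{j+1}$ is the projection of $y^j-G^j/(3m)$ onto $[0,1]^E$. Expanding $\|y^{j+1}-y^*\|^2$ and summing gives the usual bound (Zinkevich 2003)

$$\frac1{m^2}\sum_jG^j(y^j-y^*)\leqslant\frac{3n}m.$$

Evaluate $f$ at every $y^j$ as well, and return the cheapest solution seen. By convexity of $\bar f$, its expected cost is at most

$$IZ+\frac{3n}m+\frac{3n\delta}s+4s+2\delta\leqslant IZ+\frac\eta3.$$

Markov's inequality gives the first claim. For the second, take $\epsilon<1/c(E)$ with the original integer costs. □

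### 3.3. Fractional Packings of Solutions

Suppose $\emptyset\notin\mathcal F$, and let $u\geqslant0$ be a vector of capacities. A *fractional packing* assigns nonnegative weights to solutions so that the sets containing $e$ have total weight at most $u_e$. Let $v^*$ be the largest possible total weight. Here the capacities supply the fractional point, so no relaxation is needed for any $\lambda$.

**Theorem 4.** *Suppose $P_I$ has hereditary strength at most $\lambda$. Given $u$, but not $\lambda$, a deterministic algorithm finds a fractional packing of weight at least $v^*/((1+\epsilon)\lambda)$ in time $(n/\epsilon)^{O(\log n)}$.*

**Proof.** Let $B$ be largest such that $\{e:u_e\geqslant B\}\in\mathcal F$. Every solution contains an element with $u_e\leqslant B$, so $B\leqslant v^*\leqslant nB$. We may assume $B>0$. Let $\eta=\epsilon/3$. Apply Theorem 1(b), with accuracy $\eta$, to $z=u/\tau$ for $\tau=nB,\ nB/(1+\eta),\ldots$, and stop at the first mixture $\mu$.

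We stop once $\tau\leqslant B$ at the latest, because then no set of elements with $z_e<1$ is open. The vector $u/v^*$ dominates a point of $P_I$, so by Lemma 1 there is no obstruction when $\tau\leqslant v^*/\lambda$. Hence we stop with $\tau\geqslant v^*/((1+\eta)\lambda)$. The weights $\tau\mu/(1+\eta)$ form the required packing. □

### 3.4. Packing Problems and Local Pooling

Let $\mathcal I$ be a nonempty family of subsets of $E$, closed under taking subsets and given by an oracle. Call its members independent. We say that $r\in[0,1]^E$ satisfies *local pooling* if, for every nonempty $L$ and every distribution $\pi$ on the maximal independent subsets of $L$, some $e\in L$ has $\pi_e\geqslant r_e$.

For the independent sets of a graph, this is the region $\Omega$ of Li et al. (2011). They show that it contains the capacity region scaled by the local pooling factor.

**Theorem 5.** *If $r$ satisfies local pooling, then a deterministic algorithm finds, in time $(\epsilon^{-1}\log n)^{O(\log n)}$, a distribution on at most $n+1$ independent sets in which each $e$ has probability at least $(1-\epsilon)r_e$.*

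**Proof.** Let $\mathcal F$ consist of the complements of the independent sets, and let $z=\mathbf 1-r$. The members of $\mathcal M(L)$ are the complements in $L$ of the maximal independent subsets of $L$. So local pooling says exactly that $z$ has no obstruction. Theorem 1(a) gives $\mu_e\leqslant1-r_e+\epsilon r_e$. Take complements. □

**Remark 4.** Theorem 5 also applies to fractional local ratio arguments for maximization. Let $x\in[0,1]^E$ and $\lambda\geqslant1$. Suppose every nonempty $L$ has a nonzero weight vector $w\geqslant0$, supported on $L$, such that $w(I)\geqslant wx/\lambda$ for all maximal independent $I\subseteq L$. Then $x/\lambda$ satisfies local pooling. For any profits $c\geqslant0$, one of the sets returned has profit at least $(1-\epsilon)cx/\lambda$.

## 4. STRONG INEQUALITIES ARE HARD TO CONSTRUCT

We now show that avoiding the inequalities was necessary. In this section the problem is an explicit set covering instance. We regard each row of its matrix as a set that a solution must meet. A row *remains* in the residual instance on $L$ if it is contained in $L$.

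**Theorem 6.** *There is a constant $\kappa>0$ with the following property. Consider set covering instances in which every open $L$ has an inequality of strength at most 2 that is a sum of remaining rows. Suppose an algorithm finds, for every such instance, a valid inequality of strength at most $n^\kappa$ for the full instance. If it runs in polynomial time, then* P = NP. *If it runs in quasi-polynomial time, then every problem in* NP *can be solved in quasi-polynomial time.*

Let $\operatorname{stab}(G)$ be the size of a largest independent set in a graph $G$. We use the hardness of approximating it within a polynomial factor (Feige et al. 1996, Arora et al. 1998), in the following form. From a formula $\phi$ of length at most $\ell$, one can compute, in time polynomial in $\ell$, a graph $G$ and an integer $k$ with $1\leqslant k\leqslant|V(G)|$ such that:

- $\operatorname{stab}(G)\geqslant4\ell k$ if $\phi$ is satisfiable;
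- $\operatorname{stab}(G)\leqslant k$ otherwise.

Given two formulas $\phi_0,\phi_1$ of length at most $\ell$, where $\ell\geqslant2$, compute $(G_0,k_0)$ and $(G_1,k_1)$. For $b\in\{0,1\}$, let $J_b$ consist of $k_b$ copies of $G_b$, with all edges between different copies added. Then $\operatorname{stab}(J_b)=\operatorname{stab}(G_b)$.

The elements of our instance are the vertices $v$ of $J_0$ and $J_1$, an element $a_v$ for each such vertex, a set $S$ of $4\ell$ further elements, and one element $t$. The *part* $A_{b,i}$ is the set of all $a_v$ with $v$ in the $i$th copy of $G_b$. Put $A_b=\bigcup_iA_{b,i}$ and $A=A_0\cup A_1$. There are three types of rows:

(I) $S\cup\{t,u,v\}$ for each edge $uv$, and $S\cup\{t,v,a_v\}$ for each vertex $v$;

(II) $\{t\}\cup A_{b,i}$ for each part;

(III) $\{s\}\cup A$ for each $s\in S$.

**Lemma 3.** *If at least one of the formulas is unsatisfiable, then every open $L$ has an inequality of strength at most 2 that is a sum of remaining rows.*

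**Proof.** Let $N$ denote an arbitrary member of $\mathcal M(L)$.

*Case 1. No row of type* (I) *remains.* Suppose a row of type (II) remains. All elements of its part lie in the same remaining rows, so $N$ contains at most one of them. Hence this row has strength at most 2. Otherwise only rows of type (III) remain. Then $N$ is $S\cap L$ or a single element of $A$, and each remaining row has strength 1.

*Case 2. A row of type* (I) *remains, and some element of $A$ is fixed.* No row of type (III) remains. If $t\in N$, then $N=\{t\}$. If $N$ contains an element of $S$, then it contains no other element of $S$ and no vertex. If neither holds, $N$ misses $S\cup\{t\}$. In each case, $N$ meets any remaining row of type (I) at most twice.

*Case 3. A row of type* (I) *remains, and no element of $A$ is fixed.* Then $S\cup\{t\}\cup A\subseteq L$. Choose $b$ with $\phi_b$ unsatisfiable. The $k_b$ rows of type (II) for this $b$ sum to

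$$k_by_t+y(A_b)\geqslant k_b.$$

If $t\in N$, then $N$ contains at most one element of $A$, and the left side is at most $k_b+1\leqslant2k_b$.

Suppose $t\notin N$. Each $a_v\in N\cap A_b$ lies in a remaining row that $N$ meets only in $a_v$. If that row has type (II) or (III), then $a_v$ is the only element of $N$ in its part. There are at most $k_b$ such elements. If the row has type (I), then $v\in L\setminus N$ and $N\cap S=\emptyset$. Two such vertices cannot be adjacent, since $N$ would miss the row of their edge. So there are at most $\operatorname{stab}(J_b)\leqslant k_b$ of them. Again the left side is at most $2k_b$. □

**Lemma 4.** *Let $\alpha y\geqslant\beta$ be a valid inequality on $E$ of strength at most $\ell$, and put $m_b=\sum_i\min_{a\in A_{b,i}}\alpha_a$. If $\phi_b$ is satisfiable, then $m_b<m_{1-b}$.*

**Proof.** The set $S\cup\{t\}$ is a minimal solution, so some $s\in S$ has $\alpha_s\leqslant\beta/4$. This element, together with a lightest element of every part, is a solution. By validity,

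$$m_0+m_1\geqslant3\beta/4.$$

Suppose $\phi_b$ is satisfiable, and fix $i$. Choose an independent set $I$ of size $4\ell k_b$ in the $i$th copy of $G_b$. Take all vertices outside $I$, all $a_v$ with $v\in I$, and one element of every other part. This is a solution. Every minimal solution inside it contains each $a_v$ with $v\in I$, because of the row $S\cup\{t,v,a_v\}$. Hence

$$4\ell k_b\min_{a\in A_{b,i}}\alpha_a\leqslant\ell\beta.$$

Summing over $i$ gives $m_b\leqslant\beta/4$, and therefore $m_{1-b}\geqslant\beta/2$. □

**Proof of Theorem 6.** The instance has size polynomial in $\ell$. In particular $n\leqslant\ell^d$ for a constant $d$, and we take $\kappa=1/d$.

Run the supposed algorithm on the instance built from $\phi_0,\phi_1$, cutting it off at its time bound. If it returns an inequality, make the coefficients nonnegative as in Remark 1 and select an index $b$ with the smaller $m_b$. Otherwise select $b=0$. By Lemmas 3 and 4, if exactly one formula is satisfiable, we select it. So whenever at least one formula is satisfiable, the selected formula is satisfiable.

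We finish with the selection argument of Selman (1979). Given a formula, apply this rule to its two restrictions on one variable, keep the selected restriction, and repeat. The resulting assignment satisfies the formula if any assignment does. □

## 5. CONCLUDING REMARKS AND OPEN PROBLEMS

Strength was introduced as a guide for designing algorithms one problem at a time. The results above show that, in quasi-polynomial time and given a solvable relaxation, the design step can be omitted. One algorithm comes within $1+\epsilon$ of the hereditary strength of the relaxation, while the inequalities behind that bound may be intractable to find. Three questions remain.

1. Can Theorem 1 be achieved in polynomial time? Our recursion has logarithmic depth and repeats each level many times. We have neither a polynomial algorithm nor a superpolynomial lower bound on the number of feasibility tests.

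2. Can the dependence on $1/\epsilon$ be replaced by a dependence on $\log(1/\epsilon)$? This would bear on whether problems of strength one can be solved exactly, from feasibility tests, for costs given in binary.

3. By Theorem 2, it is enough to rule out obstructions, and this can be done by reasoning about a random minimal solution. Is there a natural problem for which such an argument improves the best known approximation ratio?
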